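# Bayesian Networks with Deterministic Nodes: A Lattice Axiomatization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize the independence relations of finite Bayesian networks in which nodes may be deterministic or hidden. Such relations may violate the intersection axiom, which earlier characterizations assume. We replace it by two conditions on the lattice of functionally closed sets. These are necessary and sufficient together with weak transitivity, composition, and the existence of a harmonic ordering that satisfies a linkage condition. Without hidden nodes, spatial locality replaces linkage and composition is redundant. We also describe the closure lattices of deterministic networks.

## 1 Introduction

The paper *A Lattice Approach to Bayesian Networks*, cited here as [LA], studies Bayesian networks through their functional dependences. It ends with a representation theorem, Theorem 28, which is stated without proof. The hypotheses are a harmonic ordering, intersection, composition and weak transitivity. The conclusion is that the independence relation comes from a hybrid graph, from a Bayesian network if spatial locality holds, and from a non-Austrian network if temporal locality holds too. The closest published result is Sadeghi (2017, Theorem 17), which uses similar axioms to characterize separation in a class of mixed graphs.

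Both statements assume intersection, and functional dependence readily destroys it. If $y$ is a function of $x$ and $z$ is a function of $y$, then $z$ is independent of $x$ given $y$ and of $y$ given $x$, but in general not of the pair. So even a deterministic chain falls outside their scope. The separation criterion for networks with deterministic nodes is the D-separation of Geiger, Verma & Pearl (1990). We know of no earlier axiomatic description of the relations it defines.

Theorem 11 gives such a description, with and without hidden nodes. It improves Theorem 28 of [LA] in three ways.

1. Deterministic nodes are covered, and the conditions are necessary as well as sufficient.
2. Composition is not needed when no node is hidden.
3. The clause on hybrid graphs is corrected. It is false as stated (Example 13), and we add the necessary condition that is missing.

Section 7 gives the algebraic description of closure lattices that is left open in Section 5 of [LA].

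Several tools are borrowed. Weak lattice intersection and harmonic orderings come from [LA], and semi-graphoids on lattices are treated further by Harremoës (2015). Our linkage condition is modelled on the maximality of ancestral graphs (Richardson & Spirtes, 2002). Composition was used to shorten local Markov properties by Kang & Tian (2009). The lattice conditions are close to results on antimatroids by Nakamura (2003) and Armstrong (2009).

## 2 Closed sets and harmonic orderings

Let $M$ be a finite set. We write $XY$ for $X\cup Y$ and omit braces around singletons. As in [LA], a relation $(X\perp Y\mid Z)$ on subsets of $M$, not necessarily disjoint, is *super-graphoid* if it is symmetric in $X,Y$ and has the following properties.

- $(X\perp YW\mid Z)$ implies $(X\perp Y\mid Z)$ and $(X\perp W\mid ZY)$ (decomposition and weak union). These two statements together imply $(X\perp YW\mid Z)$ (contraction).
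- $(X\perp X\mid X)$ always holds, and $(X\perp X\mid Z)$ implies $(X\perp Y\mid Z)$ for all $Y$.

All relations below are super-graphoid. Put $cl(Z)=\{v:(v\perp v\mid Z)\}$, and call $Z$ *closed* if $cl(Z)=Z$.

**Lemma 1** *The map $cl$ is a closure operator, and conditioning sets with the same closure are interchangeable. If $(X\perp Y\mid Z)$, then $(X\perp cl(YZ)\mid Z)$ and $X\cap cl(YZ)\subseteq cl(Z)$.*

**Proof.** The second property and decomposition give $Z\subseteq cl(Z)$. With weak union it gives $(B\perp v\mid Z')$ for all $v\in cl(Z)$, all $B$ and all $Z'\supseteq Z$. So $cl$ is monotone, and repeated contraction gives $(B\perp cl(Z)\mid Z')$.

Now $(X\perp Y\mid Z)$ implies $(X\perp cl(YZ)\mid Z)$ by contraction. Decomposition gives the stated inclusion, and decomposition with weak union gives $(X\perp Y\mid cl(Z))$. Conversely, the last statement and $(X\perp cl(Z)\mid Z)$ give $(X\perp Y\mid Z)$ by contraction. The case $X=Y=v$ shows that $cl$ is idempotent. ■

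The *extreme* elements of a closed set $U$ form the set $ex(U)=\{v\in U: v\notin cl(U\setminus v)\}$. We consider four conditions. In the first two, $U$ and $V$ are closed.

**Weak Lattice Intersection** $(X\perp U\mid V)$ and $(X\perp V\mid U)$ imply $(X\perp UV\mid U\cap V)$.

**Extremality** $ex(U\cap V)\subseteq ex(U)\cup ex(V)$.

**Weak Transitivity** For $w\in M$, $(X\perp Y\mid Z)$ and $(X\perp Y\mid Zw)$ imply $(X\perp w\mid Z)$ or $(w\perp Y\mid Z)$.

**Composition** $(X\perp Y\mid Z)$ and $(X\perp W\mid Z)$ imply $(X\perp YW\mid Z)$.

If all sets are closed, the first condition is ordinary intersection and the second holds trivially. Weak transitivity is stated as in Pearl (1988); the version printed in [LA] lacks a negation.

For a partial ordering $\preceq$ of $M$, let $a(X)=\{u:u\preceq x\text{ for some }x\in X\}$ and $a^\circ(X)=a(X)\setminus X$.

**Definition 2** *The ordering is* harmonic *if:*

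- (H1) *$(X\perp Y\mid Z)$ and $W\subseteq a(XYZ)$ imply $(X\perp Y\mid ZW)$;*
- (H2) *$(X\perp Y\mid ZW)$ and $W\cap a(XYZ)=\emptyset$ imply $(X\perp Y\mid Z)$.*

*Two elements $u,v$ are* linked *if they are incomparable and $(u\perp v\mid a^\circ(uv))$ fails.*

In [LA], condition (H1) is required for every $W$ determined by $a(XYZ)$. We use the weaker form because the stronger one fails for a deterministic child of two independent parents. Taking $X=Y=v$ in (H2) gives
$$v\in cl(Z)\ \Longrightarrow\ v\in cl(Z\cap a(v)).\tag{1}$$

Three further conditions refer to the ordering. The last two are from [LA].

**Linkage** If $x,y$ are incomparable and there is a sequence from $x$ to $y$ in $a(xy)$ whose consecutive terms are linked, then $x$ and $y$ are linked.

**Spatial Locality** $(X\perp Y\mid a(X)\cap a(Y))$ for all $X,Y$.

**Temporal Locality** If $u\prec v$ and $C$ meets every saturated chain from $u$ to $v$, then $(u\perp v\mid C)$.

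The next lemma reduces every statement to one whose three sets partition a downset. Parts of a partition may be empty.

**Lemma 3** *Assume weak transitivity and (H1). Let $(X\perp Y\mid Z)$, $A=a(XYZ)$ and $C=cl(Z)\cap A$. Then $A\setminus C$ has a partition into $X'\supseteq X\setminus C$ and $Y'\supseteq Y\setminus C$ with $(X'\perp Y'\mid C)$.*

**Proof.** Enlarge $X$ and $Y$ inside $A$ as far as possible while keeping $(X\perp Y\mid Z)$. For $w\in A$, (H1) gives $(X\perp Y\mid Zw)$. Weak transitivity gives, say, $(X\perp w\mid Z)$, and contraction gives $(X\perp Yw\mid Z)$. Hence $XY=A$. Since $X\cap Y\subseteq C$, we may take $X'=X\setminus C$ and $Y'=Y\setminus C$. ■

## 3 Independence in a network

A *network on $M$* is a finite directed acyclic graph (DAG) $N$ whose nodes include $M$, together with a set $D$ of *deterministic* nodes. Nodes outside $M$ are *hidden*. We write $pa(v)$ for the parents of $v$ and $an(X)$ for the ancestors of $X$, including $X$ itself.

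Let $det(Z)$ be the least superset of $Z$ that contains every $v\in D$ whose parents it contains. Clearly
$$v\in det(Z)\iff v\in det(Z\cap an(v)).\tag{2}$$

A walk may repeat nodes and edges, and may consist of a single node. An occurrence of a node on a walk is a *collider* if it lies between two edges pointing into it. All other occurrences, including the endpoints, are *non-colliders*. The walk is *$C$-open* if its colliders lie in $C$ and its non-colliders lie outside $C$.

**Definition 4** *We write $(X\perp Y\mid Z)_N$ if there is no $det(Z)$-open walk from $X$ to $Y$. The restriction to subsets of $M$ is* the relation of $N$.

This is D-separation, extended to overlapping sets. Note that $(v\perp v\mid Z)_N$ holds exactly when $v\in det(Z)$.

The neighbours of a collider on a $det(Z)$-open walk are parents of it that lie outside $det(Z)$. So all colliders lie in $Z$ itself. Consequently a $det(Z)$-open walk from $X$ to $Y$ stays in $an(XYZ)$.

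The following fact is essentially due to Geiger & Pearl (1988) and Geiger, Verma & Pearl (1990). We include a proof that covers overlapping sets.

**Proposition 5** *There are finite random variables that factorize according to $N$, with each node of $D$ a function of its parents, whose conditional independences are exactly those of Definition 4. In particular that relation is super-graphoid.*

**Proof.** Put $C=det(Z)$. In a distribution that factorizes according to a DAG, two disjoint sets outside $C$ with no $C$-open walk between them are independent given $C$. This is the soundness of d-separation (Pearl, 1988). The variables in $C$ are functions of those in $Z$, so every statement of Definition 4 holds.

Now take a $C$-open walk from $X$ to $Y$. Its colliders $c_1,\dots,c_k$ divide it into $k+1$ pieces outside $C$, each consisting of two directed paths from a common source. A node of $D\setminus C$ has a parent outside $C$. So each source is reached from a node not in $D$ by a directed path avoiding $C$. For piece $i=0,\dots,k$, generate a fair bit $b_i$ at that node and copy it along the path and the piece. Let $c_i$ record $b_{i-1}\oplus b_i$.

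Let the variable at a node be the list of bits assigned to it. Then $Z$ reveals exactly the sums, $X$ reveals $b_0$, and $Y$ reveals $b_k$. Hence $X$ and $Y$ are dependent given $Z$. Take the independent product of these distributions, with one factor for each statement that fails. ■

**Proposition 6** *The relation of a network on $M$ satisfies weak lattice intersection, extremality, weak transitivity and composition. The ancestor ordering on $M$ is harmonic and satisfies linkage. If no node is hidden, it satisfies spatial locality.*

**Proof.** Composition is immediate. We have $cl(Z)=det(Z)\cap M$ and $a(X)=an(X)\cap M$.

**Weak Lattice Intersection** For closed $U,V\subseteq M$ we have
$$det(U)\cap det(V)=det(U\cap V).\tag{3}$$
Indeed, an observed node in the left side lies in $U\cap V$. A hidden one is deterministic with all its parents in the left side, so induction along the DAG applies.

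Assume the two premises, and suppose there is a $det(U\cap V)$-open walk from $X$ to $UV$. Stop it at its first non-collider in $det(U)\cup det(V)$. By (3) this node lies in, say, $det(U)\setminus det(V)$. The stopped walk is $det(V)$-open. This contradicts $(X\perp det(U)\mid V)_N$, which follows from Lemma 1 applied to all nodes of $N$.

**Extremality** If $v\in U\cap V$ is extreme in neither set, then $v\in D$ and $pa(v)\subseteq det(U)\cap det(V)$. By (3) and (2), $v\in det((U\cap V)\setminus v)$.

**Weak Transitivity** Put $C=det(Z)$ and $C'=det(Zw)$, and suppose there are $C$-open walks from $X$ to $w$ and from $Y$ to $w$. A node $t\ne w$ of $C'\setminus C$ has all its parents in $C'$ and at least one outside $C$. So it is reached from $w$ by a directed path outside $C$.

Stop each walk at its first non-collider $t$ in $C'$. If $t\neq w$, the walk does not arrive by an arrow into $t$, since the preceding node would be a non-collider in $C'$. In that case continue it backwards along the directed path from $w$ to $t$. Each resulting walk is $C$-open and ends at $w$. If it ends with an arrow into $w$, then its other non-colliders avoid $C'$.

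Join the two walks at $w$. The result is $C'$-open if the junction is a collider, and $C$-open otherwise. So one of the premises fails.

**(H1)** Put $A=an(XYZ)$ and $C=det(Z)$. A $det(ZW)$-open walk from $X$ to $Y$ has its non-colliders outside $C$ and its colliders in $A$. Among walks from $X$ to $Y$ with these two properties, take one with the fewest colliders outside $C$.

Suppose $c$ is such a collider. Follow a directed path from $c$ to $XYZ$ up to its first node $t$ in $XYC$. If $t\in C$, insert the detour $c\to\dots\to t\leftarrow\dots\leftarrow c$. Otherwise, say $t\in X$, replace the part of the walk before $c$ by $t\leftarrow\dots\leftarrow c$. Either change lowers the count. So the chosen walk is $C$-open.

**(H2)** A $det(Z)$-open walk from $X$ to $Y$ stays in $an(XYZ)$, where $det(Z)$ and $det(ZW)$ agree by (2).

**Linkage** Put $Z=a^\circ(xy)$. Let $u,v\in a(xy)$ be linked, and take a shortest $det(a^\circ(uv))$-open walk between them. Its inner nodes lie in $an(uv)\setminus uv$. As $u$ and $v$ are incomparable, no inner node descends from either, and the walk has arrowheads at both ends.

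Its colliders lie in $a^\circ(uv)\subseteq Z$. For an inner non-collider $t$ we have $Z\cap an(t)\subseteq a^\circ(uv)$, so $t\notin det(Z)$ by (2).

Concatenate these walks along a sequence from $x$ to $y$ without repetitions. The junctions are colliders in $Z$. Each of $x,y$ lies outside $Z$ and has a parent outside $det(Z)$, so it lies outside $det(Z)$. Thus the walk is $det(Z)$-open.

**Spatial Locality** Without hidden nodes, $Z=a(X)\cap a(Y)$ contains the parents of its elements. So a $det(Z)$-open walk has no colliders. A walk from $X$ to $Y$ without colliders passes through a common ancestor, which lies in $Z$. ■

## 4 Intersection and parents

Pairwise tests cannot identify the parents of a node, because a deterministic parent is independent of everything given its own ancestors. We look for a least closed set instead. Say that $S\subseteq a^\circ(v)$ *screens* $v$ if $(v\perp a^\circ(v)\mid S)$.

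**Lemma 7** *Assume weak lattice intersection and extremality, and let $\preceq$ be harmonic. Each $v$ has a screening set $P_v$, disjoint from $cl(\emptyset)$, such that $P_v\subseteq cl(S)$ for every screening set $S$.*

**Proof.** Let $S$ and $T$ screen $v$. Put $U=cl(S)$, $V=cl(T)$ and $R=U\cap V\cap a^\circ(v)$. We show that $R$ screens $v$.

Suppose $v\notin cl(a^\circ(v))$. Lemma 1 gives $(v\perp U\mid V)$ and $(v\perp V\mid U)$, and hence $(v\perp U\mid U\cap V)$. Contraction with $(v\perp a^\circ(v)\mid U)$ gives $(v\perp a^\circ(v)\mid U\cap V)$. Since $v\notin U\cap V$, (H2) reduces the conditioning set to $R$.

Suppose $v\in cl(a^\circ(v))$. By Lemma 1, a subset of $a^\circ(v)$ screens $v$ exactly when its closure contains $v$. So $v$ is a non-extreme element of $U$ and of $V$, and therefore of $U\cap V$. By (1), $v\in cl(R)$.

As $a^\circ(v)$ screens $v$, it follows that the intersection of the sets $cl(S)\cap a^\circ(v)$ over all screening sets $S$ screens $v$. Removing $cl(\emptyset)$ does not change its closure, and yields $P_v$. ■

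This is the only use of the two lattice conditions in the construction. Ordinary intersection for disjoint sets also gives the lemma, because with contraction it shows that $S\cap T$ screens $v$.

Define a hybrid graph $G$ on $M$ with an arrow $u\to v$ for each $u\in P_v$ and an edge $u\leftrightarrow v$ for each linked pair. Define the network $N$ by replacing each edge $u\leftrightarrow v$ with a hidden root whose children are $u$ and $v$, and putting
$$D=\{v\in M: v\in cl(a^\circ(v))\}.$$
A node $v\in D$ is linked to nothing, since $v\in cl(a^\circ(uv))$ whenever $u$ is incomparable with $v$. So its parent set in $N$ is $P_v$.

**Lemma 8** *For $Z\subseteq M$ we have $det(Z)=cl(Z)$.*

**Proof.** For $v\in D$, Lemma 1 gives $v\in cl(P_v)$. Hence $det(Z)\subseteq cl(Z)$.

Conversely, let $v\in cl(Z)\setminus Z$. By (1), $v\in cl(Z\cap a^\circ(v))$. So $v\in D$ and $Z\cap a^\circ(v)$ screens $v$, whence $P_v\subseteq cl(Z)$. By induction along $\preceq$ we have $P_v\subseteq det(Z)$, and thus $v\in det(Z)$. ■

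## 5 The representation theorem

We keep the assumptions and the graph $G$ of Section 4. For disjoint $X,Y,C\subseteq M$, a *bridge* for $(X,Y,C)$ is a walk in $G$ from $X$ to $Y$ on which every inner node lies in $C$ and receives arrowheads from both sides. A single edge from $X$ to $Y$ is a bridge. A shortest bridge has no repeated nodes. The word *maximal* refers to $\preceq$, so a maximal element of a set has no children in that set.

**Lemma 9** *Assume in addition either composition and linkage, or spatial locality. Let $X,Y,C$ be disjoint, and let $B=XYC$ contain $P_v$ for all $v\in B$. If there is no bridge, then $(X\perp Y\mid C)$.*

**Proof.** Use induction on $(|a(B)|,\,|B|+|C|)$, ordered lexicographically. We may assume that $X$ and $Y$ are nonempty. Deleting a maximal element of $B$ gives a smaller triple that satisfies the hypotheses. Up to exchanging $X$ and $Y$, there are four cases.

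*Case 1: a maximal element $m$ of $B$ lies in $C$.* All edges at $m$ within $B$ point into $m$. Bridges through $C\setminus m$ from $X$ to $m$ and from $Y$ to $m$ would therefore combine into a bridge. Say there is none from $Y$ to $m$. Then $(Xm,Y,C\setminus m)$ has no bridge, and induction and weak union give the claim.

*Case 2: $X$ contains two maximal elements $m,m'$ of $B$.* Induction gives $(X\setminus m\perp Y\mid C)$ and $(X\setminus m'\perp Y\mid C)$. Apply composition.

*Case 3: the only maximal element is $x\in X$.* Then $B\setminus x\subseteq a^\circ(x)$, so
$$(x\perp B\setminus x\mid P_x).\tag{4}$$
There is no bridge, so $P_x\subseteq CX\setminus x$. Weak union gives
$$(x\perp Y\mid CX\setminus x).\tag{5}$$
Induction gives $(X\setminus x\perp Y\mid C)$, and contraction finishes the case.

*Case 4: the maximal elements are $x\in X$ and $y\in Y$.* Put $A=a(B)=a(xy)$. Since $x,y$ are not linked, the statement
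$$(x\perp y\mid B'\setminus xy)\tag{6}$$
holds for $B'=A$. We shrink $B'$ to $B$, keeping (6) and keeping $B'$ closed under parents in $G$.

Let $k$ be maximal in $B'\setminus B$. It has no children in $B'$, because $B$ is closed under parents. By linkage, $k$ cannot be joined to both $x$ and $y$ by bidirected paths in $A$. Say it is not joined to $x$. Any bridge for $(x,k,B'\setminus xyk)$ would be bidirected, so there is none. The set $B'\setminus y$ is closed under parents and $a(B'\setminus y)\subseteq A\setminus y$. So induction gives $(x\perp k\mid B'\setminus xyk)$. Contraction now gives (6) for $B'\setminus k$.

Thus (6) holds for $B$. Induction gives $(X\perp Y\setminus y\mid C)$, and weak union gives $(x\perp Y\setminus y\mid CX\setminus x)$. Contraction with (6) gives (5), and we finish as in Case 3.

Under spatial locality, Cases 2 and 4 are not needed. For any maximal element $x$ of $B$, the set $T=a(B)\setminus x$ is a downset with $a(x)\cap T=a^\circ(x)$. Hence $(x\perp T\mid a^\circ(x))$. Contraction with $(x\perp a^\circ(x)\mid P_x)$ gives (4). So the argument of Case 3 applies to every maximal element outside $C$. ■

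**Lemma 10** *Assume, in addition to the hypotheses of Lemma 7, weak transitivity and linkage. Let $X,Y,C$ partition a downset $A$, with $cl(C)\cap A=C$. If $(X\perp Y\mid C)$, then there is no bridge.*

**Proof.** Take a counterexample with $|A|+|C|$ minimal, and a shortest bridge, from $x\in X$ to $y\in Y$. Every maximal element $m$ of $A$ lies on the bridge. Otherwise we could delete it, by decomposition if $m\in XY$ and by (H2) if $m\in C$.

Suppose $m$ is an inner node. If $m\in cl(C\setminus m)$, then Lemma 8 gives $m\in D$ and $P_m\subseteq C$. The neighbours of $m$ on the bridge are then parents of $m$. They carry tails, so they are the endpoints, which lie outside $C$. This is impossible. Hence $m\notin cl(C\setminus m)$, and $cl(C\setminus m)\cap A=C\setminus m$.

By (H2) we have $(X\perp Y\mid C\setminus m)$. Weak transitivity and contraction give, say, $(Xm\perp Y\mid C\setminus m)$. The part of the bridge from $m$ to $y$ makes this a smaller counterexample. So only $x$ and $y$ can be maximal.

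If both are maximal, then $A=a(xy)$ and all edges of the bridge are bidirected. By linkage, $x$ and $y$ are linked. But weak union gives $(x\perp y\mid A\setminus xy)$, a contradiction.

If only $y$ is maximal, then $A=a(y)$. The last edge of the bridge is an arrow into $y$, and its tail must be the endpoint $x$. So $x\in P_y$. By weak union, $CY\setminus y$ screens $y$, so $x\in cl(CY)$ by Lemma 7. Lemma 1 gives $x\in cl(C)\cap A=C$, a contradiction. The case where only $x$ is maximal is symmetric. ■

A DAG is *non-Austrian* if no node has two distinct parents one of which is an ancestor of the other.

**Theorem 11** *Consider a super-graphoid relation on the subsets of a finite set $M$. Networks may have deterministic nodes.*

1. *It is the relation of a network on $M$ if and only if it satisfies weak lattice intersection, extremality, weak transitivity and composition, and some harmonic ordering satisfies linkage.*
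2. *It is the relation of a network on $M$ without hidden nodes if and only if it satisfies weak lattice intersection, extremality and weak transitivity, and some harmonic ordering satisfies spatial locality.*

*Given such an ordering, the network can be chosen so that arrows within $M$ follow the ordering and each hidden node is a root with two incomparable children. If the ordering in part 2 also satisfies temporal locality, the network can be chosen non-Austrian.*

**Proof.** Necessity is Proposition 6. For sufficiency take the network $N$ of Section 4. Under spatial locality, weak union applied to $(a(u)\perp a(v)\mid a(u)\cap a(v))$ shows that no pair is linked. Then linkage holds trivially and $N$ has no hidden nodes. So Lemmas 8–10 apply in both parts.

Assume $(X\perp Y\mid Z)_N$. By Proposition 6 we can apply Lemma 3 to the relation of $N$ with its ancestor ordering. We get a partition $X',Y',C$ of $an(XYZ)\cap M$ with $(X'\perp Y'\mid C)_N$. Here $det(C)=det(Z)$, and $X'Y'$ is disjoint from this set. A bridge would become a $det(C)$-open walk on inserting the hidden roots, so there is none. Lemma 9 gives $(X'\perp Y'\mid C)$. Since $X\subseteq X'C$ and $Y\subseteq Y'C$, Lemmas 1 and 8 give $(X\perp Y\mid Z)$.

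Assume $(X\perp Y\mid Z)$. Lemma 3 gives a partition $X',Y',C$ of $A=a(XYZ)$, which has no bridge by Lemma 10. By Lemma 8, a $det(Z)$-open walk from $X$ to $Y$ would run from $X'$ to $Y'$. Take a shortest $det(Z)$-open walk from $X'$ to $Y'$. Its observed nodes lie in $A$, so its observed non-colliders lie in $X'Y'$. By minimality they are just the endpoints. Suppressing the hidden roots gives a bridge, a contradiction. Hence $(X\perp Y\mid Z)_N$.

Finally assume temporal locality in part 2, and let $S$ be the set of elements covered by $v$. Then $(u\perp v\mid S)$ for all $u\prec v$. Composition holds by Proposition 6, so $S$ screens $v$ and $P_v\subseteq cl(S)$. If $u\in P_v\setminus S$, then $S\cap a(u)=\emptyset$, and (1) gives $u\in cl(\emptyset)$, contrary to Lemma 7. So $P_v$ is contained in the antichain $S$. ■

By Proposition 5, every relation that satisfies these conditions is realized by finite random variables. If all sets are closed, then $D=\emptyset$, and part 2 gives the last two clauses of Theorem 28 in [LA] without composition. The remark after Lemma 7 shows that ordinary intersection, in the presence of the remaining conditions, implies the two lattice conditions.

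## 6 The conditions cannot be dropped

Each of the five named conditions in part 1 is needed, even when a harmonic ordering exists.

**Example 12** Let $M=\{x,y,z\}$. Call $(X\perp Y\mid Z)$ *trivial* if $X\subseteq cl(Z)$ or $Y\subseteq cl(Z)$. In the first three rows below all sets are closed. The relation consists of the trivial statements and those listed, up to symmetry and repetition of conditioning elements on either side. In each row the ordering is harmonic, and inspection shows that only the named condition fails.

| Nontrivial statements | Ordering | Condition that fails |
|---|---|---|
| $(z\perp x\mid y)$, $(z\perp y\mid x)$ | $x\prec y\prec z$ | weak lattice intersection |
| $(x\perp y\mid\emptyset)$, $(x\perp y\mid z)$ | $x\prec y\prec z$ | weak transitivity |
| each pair independent given $\emptyset$ | antichain | composition |
| none, with closed sets $\emptyset,z,xz,yz,M$ | $x\prec y\prec z$ | extremality |

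**Example 13** Start with the relation of the hybrid graph
$$p\to u\to y,\qquad q\to v\to x,\qquad x\leftrightarrow u\leftrightarrow v\leftrightarrow y\leftrightarrow x,$$
with no deterministic nodes and with its ancestor ordering. Put $R=\{p,q,u,v\}$. Add $(x\perp y\mid R)$, with its variants under symmetry and repetition of elements of $R$.

For $k\in R$, both $x$ and $y$ are joined to $k$ by a path whose inner nodes are colliders in $R\setminus k$. So $(x\perp k\mid R\setminus k)$ and $(x\perp k\mid Ry\setminus k)$ fail, as do the statements with $x$ and $y$ exchanged. The edge $x\leftrightarrow y$ makes $(x\perp y\mid R\setminus k)$ fail too.

Consider an instance of contraction, intersection or weak transitivity with a new statement as a premise. Either its conclusion is trivial or one of the new statements, or its other premise implies one of the failed statements above. From a new statement, decomposition, weak union, composition and (H1) produce only new or trivial ones. Condition (H2) removes nothing from it, since $a(xy)=M$. So the enlarged relation is super-graphoid, the ordering is harmonic, and all conditions except possibly linkage hold.

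Suppose it were the relation of a network. By Theorem 11 it would be represented by the graph $G$ of Section 4 for some ordering, with $D=\emptyset$. In that graph, two nodes that no set separates are adjacent. So the pairs $pu$, $ux$, $uv$, $vy$ and $qv$ are adjacent.

Given $\emptyset$, the node $p$ is independent of $x$ and of $v$, so the edges $xu$ and $vu$ have arrowheads at $u$. Likewise $q$ is independent of $y$ and of $u$, so the edges $yv$ and $uv$ have arrowheads at $v$. Then the path $x,u,v,y$ is $R$-open, contradicting $(x\perp y\mid R)$.

This refutes the first clause of Theorem 28 in [LA]. The relation also meets the conditions of Sadeghi (2017, Theorem 17), and the last argument applies to the graph constructed there. So that theorem also needs a maximality condition when bidirected edges occur.

## 7 Closure lattices of deterministic networks

Call a DAG *deterministic* if $D$ consists of exactly the nodes that have parents. In the non-Austrian case its closed sets form the graphical closure lattice of [LA], which is shown there to be join-semidistributive.

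Identify each element of a finite lattice with the set of join-irreducibles below it, so that $cl$ and $ex$ are defined. An element $s$ is *standard* if $x\wedge(s\vee t)=(x\wedge s)\vee(x\wedge t)$ for all $x,t$. Under extremality, each join-irreducible $j\notin ex(1)$ is a non-extreme element of a least closed set, which we call $\kappa(j)$.

The first two conditions below have known relatives. Nakamura (2003) characterizes node-search antimatroids of digraphs by an excluded minor, whose complementary closure system appears in the last row of Example 12. Acyclic convex geometries are the supersolvable ones; see Armstrong (2009) and Adaricheva (2017).

**Theorem 14** *A finite lattice is the closure lattice of a deterministic DAG if and only if it satisfies extremality and has a maximal chain all of whose elements are standard. The DAG can be chosen non-Austrian if and only if, in addition, for all join-irreducible $j\notin ex(1)$ and distinct $p,q\in ex(\kappa(j))$, some standard element contains $p$ but not $q$.*

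**Proof.** In a deterministic DAG, $det(v)\setminus v$ is closed. So $v\mapsto det(v)$ identifies the nodes with the join-irreducibles. Extremality follows from Proposition 6. The union of an upset and a closed set is closed, so upsets are standard. A chain of upsets that grows one node at a time is a maximal chain.

Conversely, let $0=s_0<\dots<s_n=1$ be a maximal chain of standard elements. The *index* of a join-irreducible $j$ is the least $i$ with $j\le s_i$, and every index from $1$ to $n$ occurs. If $j$ has index $i$, then
$$j\le s_{i-1}\vee t\ \Longrightarrow\ j=(j\wedge s_{i-1})\vee(j\wedge t)\ \Longrightarrow\ j\le t.$$
Taking for $t$ a join-irreducible of index $i$ shows that each index occurs once. Order the join-irreducibles by decreasing index. The displayed implication then gives (1).

Give each $j\notin ex(1)$ the parent set $\kappa(j)\cap a^\circ(j)$, and give the others no parents. By (1), $j$ lies in the closure of this parent set, which is therefore nonempty. So $det(Z)\subseteq cl(Z)$. If $j\in cl(Z)\setminus Z$, then $j$ is non-extreme in $cl(Z)$, so $\kappa(j)\subseteq cl(Z)$. Induction along the ordering gives $j\in det(Z)$.

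For the last claim, note that $\kappa(j)=det(pa(j))$ in any deterministic DAG. Deleting an arrow $p\to j$ with $p\in det(pa(j)\setminus p)$ does not change the closed sets. When no such arrow remains, (2) gives $pa(j)=ex(\kappa(j))$. So this reduced DAG depends only on the lattice. A non-Austrian DAG is already reduced.

In the reduced DAG, let $s$ be standard, $p\in s$ and $p\to j$. Then $j\le s\vee det(pa(j)\setminus p)$ and $j\notin det(pa(j)\setminus p)$, so $j\in s$. The standard elements are therefore exactly the upsets. The extra condition thus says that the reduced DAG is non-Austrian. ■

## 8 Discussion

In the construction, intersection serves only to give each variable a least screening set. In the lattice of closed sets this role is shared by two conditions. Weak lattice intersection handles variables that are not determined by their past, and extremality handles those that are.

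Like the earlier characterizations, Theorem 11 asks for the existence of a suitable ordering, and it gives no efficient way to find one. It concerns finite acyclic networks. Selection variables, and the undirected edges that Sadeghi allows, are not treated here.

## References

[LA] *A Lattice Approach to Bayesian Networks*. Manuscript.

Adaricheva, K. 2017. Optimum basis of finite convex geometry. *Discrete Applied Mathematics*, 230. arXiv:1205.3236.

Armstrong, D. 2009. The sorting order on a Coxeter group. *Journal of Combinatorial Theory, Series A*, 116, 1285–1305.

Geiger, D., & Pearl, J. 1988. On the logic of causal models. *In: Proceedings of the 4th Workshop on Uncertainty in Artificial Intelligence*.

Geiger, D., Verma, T., & Pearl, J. 1990. Identifying independence in Bayesian networks. *Networks*, 20, 507–534.

Harremoës, P. 2015. Lattices with non-Shannon inequalities. arXiv:1502.04336.

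Kang, C., & Tian, J. 2009. Markov properties for linear causal models with correlated errors. *Journal of Machine Learning Research*, 10, 41–70.

Nakamura, M. 2003. Excluded-minor characterizations of antimatroids arisen from posets and graph searches. *Discrete Applied Mathematics*, 129, 487–498.

Pearl, J. 1988. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

Richardson, T., & Spirtes, P. 2002. Ancestral graph Markov models. *Annals of Statistics*, 30, 962–1030.

Sadeghi, K. 2017. Faithfulness of probability distributions and graphs. *Journal of Machine Learning Research*, 18(148). arXiv:1701.08366.
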